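# Convex Restrictions Imposed up to √(k−2) Standard Errors Never Harm a Gaussian Estimator, with an Application to Option Price and State Price Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Imposing a true convex restriction on a normally distributed estimator reduces its Mahalanobis error, but can increase the error of an individual coefficient. This paper determines, to within $\sqrt2$ standard errors, how strictly arbitrary convex restrictions can be imposed without such harm. Let the covariance be known, and let a closed convex restriction involve $k\ge2$ linear combinations of the parameter. We project onto the points within Mahalanobis distance $\sqrt{k-2}$ of the restricted set. Whenever the restriction is true, the resulting estimator is at least as likely as the unconstrained one to fall in every convex set symmetric about the truth. Its risk is therefore no larger under any symmetric bowl-shaped loss. For $k\ge4$, this fails for every tolerance up to $\sqrt{k-2}-\sqrt2$. The result follows from an exact boundary formula and a curvature criterion. These also give dominance for the exactly constrained estimator in three dimensions when the truth lies at least one standard error inside the set; points nearer the boundary are covered only in part. We obtain an asymptotic version for joint local quadratic estimation of an option price, its slope and the state price density.

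**Key Words:** Constrained Estimation, Universal Domination, Anderson's Inequality, Derivative Estimation, State-Price Density.

**JEL Classification Numbers:** C13, C14, C58.

## 1 Introduction

Economic theory often confines several related quantities to a convex set. A call option price, for example, lies between arbitrage bounds, its slope in the strike lies in a known interval, and its second derivative is nonnegative. Because estimates of these quantities are correlated, correcting one of them moves the others. A researcher who imposes the restrictions would like to know that the correction does no harm, whichever quantity is reported and however its error is measured.

Many constrained regression methods are available (e.g., Hall and Huang, 2001; Aït-Sahalia and Duarte, 2003). Ma (2011) constrains a function and two derivatives jointly by empirical likelihood. He observes in simulations that a restriction binding on one curve can improve the estimate of another, and leaves the risk comparison for future work. In large samples, questions of this kind concern the projection of a normal vector onto a convex set containing its mean.

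That problem goes back to Rothenberg (1973). Rueda and Salvador (1995) show that one or two linear inequalities cannot increase the mean squared error of any linear function. With more restrictions this fails (Shinozaki and Chang, 1999; Fernández, Rueda, and Salvador, 1999). Stochastic improvement of individual coordinates is known under order restrictions (Kelly, 1989; Hwang and Peddada, 1994). Freyberger and Kappenberg (2026) prove a no-harm result under quadratic loss for two locally relevant inequalities. With more inequalities, they choose the projection metric to suit a specified loss.

The closest work is Iwasa and Moritani (2002). They compare the probabilities of all symmetric convex sets, proving dominance in the plane and showing that it fails from dimension four onward.[^1] To our knowledge, no comparison on all symmetric convex sets has been available for general convex restrictions beyond two dimensions.

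[^1]: The accounts of Rothenberg (1973) and Iwasa and Moritani (2002) are from memory. No proof below depends on them.

In this paper we obtain such a comparison in every dimension. The price is a tolerance: a restriction on $k$ linear combinations is enforced only up to $\sqrt{k-2}$ standard errors. Our study differs from earlier work in three respects. First, the restriction can be any closed convex set, and the truth can be any of its points, including a vertex. Second, one estimator serves all symmetric bowl-shaped losses. These include every norm and the noncoverage of a simultaneous confidence band, which comparisons of linear functions do not control. Third, the tolerance is optimal up to an additive constant in every dimension.

The proof evaluates a Gaussian integral in normal coordinates twice, once in the sampling metric and once in a metric determined by the loss. The difference is a boundary integral involving principal minors. Under a curvature condition, its inverse Laplace transform is nonnegative. The use of Laplace transforms and principal minors to treat symmetric convex sets comes from Royen's (2014) proof of the Gaussian correlation inequality; see also Latała and Matlak (2017). The boundary formula and the curvature condition are what allow that idea to be applied to a nonlinear estimator.

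The criterion also yields results with no tolerance. In any dimension, it covers sets with rounded boundaries when the truth is outside a boundary layer. In three dimensions, it covers every closed convex set when the truth is at least one standard error inside. We do not fully settle exact projection in three dimensions.

Section 2 defines the estimator and the comparison. Section 3 gives the finite-sample results, and Section 4 applies them to local quadratic regression. Section 5 concludes. Proofs are in the Appendix.

## 2 Constrained Estimation with a Tolerance

We observe $X\sim N(\theta,V)$ in $\mathbb R^q$, where $V$ is known and positive definite. Distances are measured in standard errors, that is, in the norm $\|x\|_V=(x^\intercal V^{-1}x)^{1/2}$. The maintained restriction is

$$\theta\in\Theta=\{x\in\mathbb R^q:\Gamma x\in\Theta_0\},$$

where $\Gamma$ is a $k\times q$ matrix of rank $k$ and $\Theta_0\subset\mathbb R^k$ is closed and convex. We call $k$ the rank of the restriction. One can always take $k=q$.

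### 2.1 The Estimator

For $\rho\ge0$, let $\widehat\theta_\rho$ be the point nearest to $X$ among those within distance $\rho$ of $\Theta$. Thus $\widehat\theta_0$ is the restricted maximum likelihood estimator. With $d=\|X-\widehat\theta_0\|_V$,

$$\widehat\theta_\rho=\begin{cases}X,& d\le\rho,\\ \widehat\theta_0+(\rho/d)(X-\widehat\theta_0),& d>\rho.\end{cases}\tag{1}$$

The likelihood ratio statistic for the restriction is $d^2$. So (1) moves $X$ toward $\Theta$ until that statistic has fallen to $\rho^2$. It requires no optimization beyond computing $\widehat\theta_0$, and it may violate the restriction by $\rho$ standard errors.

### 2.2 Dominance under Bowl-Shaped Loss

All sets below are Borel, and a set $A$ is symmetric if $A=-A$. We say that $\widehat\theta$ *dominates* $X$ at $\theta$ if

$$P_\theta(\widehat\theta-\theta\in A)\ \ge\ P_\theta(X-\theta\in A)\tag{2}$$

for every symmetric convex $A$. A nonnegative loss $L$ is bowl-shaped if its sublevel sets are symmetric and convex. By integrating over these sets, dominance is equivalent to

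$$E_\theta L(\widehat\theta-\theta)\le E_\theta L(X-\theta)\quad\text{for every bowl-shaped }L.$$

This strengthens the universal domination of Hwang (1985), which concerns increasing functions of one quadratic form. It implies that every confidence region $X+A$ keeps its coverage when recentered at $\widehat\theta$. When $\Theta$ is an affine subspace, (2) for $\widehat\theta_0$ follows from Anderson's (1955) inequality.

## 3 Finite-Sample Analysis of the Constrained Estimators

We first work in standardized coordinates. Let $Z\sim N(0,I_k)$ have density $\phi$, let $B$ be the closed unit ball, and let $\Pi_K$ denote Euclidean projection onto $K$.

**Assumption 1** *$K=K_0+\varepsilon B$ for a closed convex $K_0\subset\mathbb R^k$ and some $\varepsilon>0$, and $0$ is an interior point of $K$.*

The outer unit normal $\nu(p)=(p-\Pi_{K_0}p)/\varepsilon$ is then Lipschitz on $\partial K$. At almost every $p\in\partial K$ there are principal curvatures $\kappa_1,\dots,\kappa_{k-1}\in[0,1/\varepsilon]$. Choose corresponding orthonormal directions $e_1,\dots,e_{k-1}$ measurably, and put

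$$e_k=\nu,\qquad T=\{1,\dots,k-1\},\qquad h=\langle p,\nu\rangle>0.$$

Thus $h$ is the distance from the truth to the tangent plane at $p$. The *curvature condition* at $p$ is

$$\sum_{i\in T\setminus\{j\}}\kappa_i\le h\quad\text{for every }j\in T\text{ with }\kappa_j>0.\tag{3}$$

For a positive semidefinite matrix $M$, write $f_M(x)=\exp(-x^\intercal Mx/2)$. For $J\subset\{1,\dots,k\}$, let $M_J=(e_i^\intercal Me_j)_{i,j\in J}$, with $\det M_\emptyset=1$. For $s\ge0$ and $J\subset T$, define

$$g(s)=e^{-hs}\prod_{i\in T}(1+\kappa_is),\qquad g_J(s)=g(s)-e^{-hs}\prod_{i\in T\setminus J}(1+\kappa_is).$$

For an integrable function $u$, let $\widehat u(\tau)=\int_0^\infty u(s)\mathcal J_0(s\sqrt{2\tau})\,ds$, where $\mathcal J_0$ is the Bessel function of order zero. Finally, set

$$w_J(\tau)=\begin{cases}e^{-\tau}\,\widehat g_J(\tau),&k\notin J,\\[2pt] \int_\tau^\infty e^{-t}\,\widehat g(t)\,dt,&k\in J.\end{cases}$$

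These weights depend on $p$ but not on $M$.

**Lemma 1** *Let $K$ be compact and satisfy Assumption 1. For every positive semidefinite $M$,*

$$Ef_M(\Pi_KZ)-Ef_M(Z)=\int_{\partial K}\phi(p)f_M(p)\sum_{J\ne\emptyset}\det M_J\int_0^\infty w_J(\tau)\,E\big[f_M(\xi+\sqrt{2\tau}\,\nu)f_M(\xi')\big]\,d\tau\,dp.\tag{4}$$

*Here $dp$ is surface measure, and $\xi,\xi'$ are independent standard normal vectors in $\nu(p)^\perp$. Moreover, $|w_J(\tau)|\le C_Ke^{-\tau}$ for a constant $C_K$.*

**Lemma 2** *At a boundary point where (3) holds, all the weights $w_J$ are nonnegative.*

Together, the lemmas compare the two estimators on centered Gaussian test functions. The form of (4) allows this comparison to be transferred to sets.

**Theorem 1** *Let $K$ satisfy Assumption 1, and let $A\subset\mathbb R^k$ be symmetric and convex. If (3) holds at almost every point of $\partial K\cap A$, then*

$$P(\Pi_KZ\in A)\ge P(Z\in A).\tag{5}$$

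**Remark 1** No symmetry of $K$ is needed, and (3) is not required outside $A$. Each sum in (3) omits one of the $k-1$ curvatures. In particular, the condition holds wherever at most one curvature is nonzero. The omitted curvature is the source of the number $k-2$ in our main result.

**Theorem 2** *Let $\Theta$ be any closed convex restriction of rank $k$, and let $\rho\ge0$ satisfy $\rho^2\ge k-2$. Then $\widehat\theta_\rho$ dominates $X$ at every $\theta\in\Theta$.*

**Remark 2** For $k\le2$ one can take $\rho=0$, which recovers the planar result. Unless $\Theta=\mathbb R^q$, the improvement is strict for some losses, since the projection inequality gives

$$\|\widehat\theta_\rho-\theta\|_V^2\le\|X-\theta\|_V^2-(d-\rho)_+^2.$$

The tolerance cannot be lowered by more than $\sqrt2$, even if only mean squared errors are of interest.

**Theorem 3** *Let $q=k\ge4$, $V=I_k$, and $0\le\rho\le\sqrt{k-2}-\sqrt2$. There are a translated circular cone $\Theta$ and a point $\theta\in\Theta$ at which the first coordinate of $\widehat\theta_\rho$ has strictly larger mean squared error than that of $X$.*

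We next turn to the exactly constrained estimator.

**Theorem 4** *Let $\theta\in\Theta$, with balls and distances taken in the norm $\|\cdot\|_V$.*

*(i) Suppose $\Theta$ has rank $k\ge3$ and is the Minkowski sum of a closed convex set and a ball of radius $R>0$. If $\theta$ is at distance at least $(k-2)/R$ from $\partial\Theta$, then $\widehat\theta_0$ dominates $X$ at $\theta$.*

*(ii) Let $q=3$. Suppose $\Theta$ contains a ball with center $a$ and radius $R$ such that $R-\|\theta-a\|_V\ge1/R$. Then $\widehat\theta_0$ dominates $X$ at $\theta$. This holds in particular if $\theta$ is at distance at least one from $\partial\Theta$.*

*(iii) Let $q=3$, and let $A$ be symmetric and convex. If $\theta$ is in the convex hull of $\Theta\setminus(\theta+A)$, then $\widehat\theta_0$ satisfies (2) for this $A$.*

**Remark 3** Suppose $V=V_0/n$ and $\Theta$ is a fixed set with a rounded boundary as in (i). Then $R$ is of order $\sqrt n$. In the original units, dominance holds in finite samples outside a boundary layer of width $O(1/n)$. This layer is much thinner than the layer of width $n^{-1/2}$ in which the restriction affects the first-order distribution.

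## 4 Application: Option Prices and State-Price Densities

### 4.1 The Restrictions

Let $C(x)$ be the price of a call with strike $x$. Write $\delta$ for the discount factor and $S_0$ for the spot price net of dividends. Absence of arbitrage implies

$$\max(0,S_0-\delta x)\le C(x)\le S_0,\qquad-\delta\le C'(x)\le0,\qquad C''(x)\ge0,\tag{6}$$

and the state price density is $C''/\delta$. At a given strike, (6) is a closed convex restriction of rank three. Joint restrictions, such as the tangent inequality $C(x)-xC'(x)\le S_0$, can be added without raising the rank. Theorem 2 therefore calls for a tolerance of one standard error. This covers far out-of-the-money strikes, where bounds on all three quantities are nearly binding.

### 4.2 The Constrained Local Quadratic Estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with regression function $m$, conditional variance $\sigma^2$ and design density $f$. Let $\widehat\beta$ be the local quadratic estimator of $\beta=(m(x),m'(x),m''(x)/2)^\intercal$, with kernel $W$ and bandwidth $b$.

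**Assumption 2** *$W$ is a bounded symmetric density on $[-1,1]$. In a neighborhood of $x$, the functions $f$ and $\sigma^2$ are continuous and positive, $m$ is three times continuously differentiable, and $E(|Y_i|^{2+\eta}\mid X_i=\cdot)$ is bounded for some $\eta>0$. Also $nb\to\infty$ and $nb^7\to0$.*

Standard local polynomial theory (Fan and Gijbels, 1996) gives

$$V_n^{-1/2}(\widehat\beta-\beta)\xrightarrow{d}N(0,I_3),\qquad V_n=\frac{\sigma^2(x)}{nbf(x)}H^{-1}Q^{-1}Q^*Q^{-1}H^{-1}.\tag{7}$$

Here $H=\mathrm{diag}(1,b,b^2)$, $Q_{ij}=\int t^{i+j}W(t)\,dt$ and $Q^*_{ij}=\int t^{i+j}W(t)^2dt$, for $0\le i,j\le2$.

Obtain $\widehat V_n$ by substituting a positive consistent estimator of $\sigma^2(x)/f(x)$. Let $\widetilde\beta_\Theta$ be the estimator (1) computed from $\widehat\beta$ and $\widehat V_n$, with restriction $\Theta$ and $\rho=1$.

**Theorem 5** *Under Assumption 2,*

$$\liminf_{n\to\infty}\ \inf_{\Theta,A}\Big[P(\widetilde\beta_\Theta-\beta\in A)-P(\widehat\beta-\beta\in A)\Big]\ge0,$$

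*where the infimum is over all closed convex $\Theta\ni\beta$ and all symmetric convex $A\subset\mathbb R^3$. The same holds with $\rho=0$ if the infimum is limited to sets $\Theta$ that have rank at most two or contain the unit $\|\cdot\|_{V_n}$-ball about $\beta$.*

**Remark 4** The restriction and the set $A$ may vary with $n$. The theorem thus covers restrictions that bind with nonvanishing probability, where the two estimators are not first-order equivalent. With $m=C$, correcting any one of the three curves does no first-order harm to the others, separately or jointly.

**Remark 5** We weight by the inverse variance. In Ma (2011), the second-moment matrix of the estimating equations contains an additional term $m^2(x)$ and is generally not proportional to their asymptotic variance (compare his Lemmas 2 and 3). Theorem 5 is not a claim about that weighting.

## 5 Conclusions

For a normal estimator with known covariance, a true convex restriction of rank $k\ge2$ can be imposed up to $\sqrt{k-2}$ standard errors without increasing risk under any symmetric bowl-shaped loss. For $k\ge4$, the smallest tolerance with this property for all restrictions lies between $\sqrt{k-2}-\sqrt2$ and $\sqrt{k-2}$.

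For $k=3$, we have shown only that it lies between zero and one. Theorem 4(iii) confines any counterexample for exact projection to cases where the truth is outside the convex hull of $\Theta\setminus(\theta+A)$. We have not resolved those cases.

## Appendix A: Proofs

### Proof of Lemma 1

Put $\Sigma=(I+M)^{-1}$. At a boundary point, write

$$D=\det(I+M_T),\qquad c=\frac{\det(I+M)}{D}=\frac1{\nu^\intercal\Sigma\nu}\ge1.$$

Expansion in principal minors gives

$$D=\sum_{J\subset T}\det M_J,\qquad D(c-1)=\sum_{J\ni k}\det M_J.\tag{8}$$

Every $z\notin K$ has a unique nearest point $p\in K$ in the metric defined by $I+M$. It is characterized by $(I+M)(z-p)=s\nu(p)$ for some $s>0$. Hence

$$(p,s)\longmapsto p+s\Sigma\nu(p)$$

is a locally Lipschitz bijection from $\partial K\times(0,\infty)$ onto $K^c$. Its derivative has columns $e_i+s\kappa_i\Sigma e_i$, $i\in T$, and $\Sigma e_k$. Multiplying these columns by $I+M$ shows that its Jacobian is

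$$\frac{\det\big(I+M_T+s\,\mathrm{diag}(\kappa_i)\big)}{\det(I+M)}=\frac1{cD}\sum_{J\subset T}\det M_J\prod_{i\in T\setminus J}(1+\kappa_is).$$

Also,

$$(\phi f_M)(p+s\Sigma\nu)=\phi(p)f_M(p)\,e^{-hs-s^2/(2c)}.$$

The area formula and (8) therefore give

$$E[f_M(Z);Z\notin K]=\int_{\partial K}\phi f_M\int_0^\infty\Big[g(s)-\frac1D\sum_{J\subset T}\det M_J\,g_J(s)\Big]\frac{e^{-s^2/(2c)}}c\,ds\,dp.\tag{9}$$

The Euclidean coordinates $z=p+s\nu$ give instead

$$E[f_M(\Pi_KZ);Z\notin K]=\int_{\partial K}\phi f_M\int_0^\infty g(s)e^{-s^2/2}\,ds\,dp.\tag{10}$$

The contributions from $Z\in K$ are equal.

Termwise integration of the Bessel series yields $\int_0^\infty e^{-c\tau}\mathcal J_0(s\sqrt{2\tau})\,d\tau=c^{-1}e^{-s^2/(2c)}$. Since $|\mathcal J_0|\le1$, Fubini's theorem gives, for integrable $u$ and every $c>0$,

$$\int_0^\infty u(s)\frac{e^{-s^2/(2c)}}c\,ds=\int_0^\infty e^{-c\tau}\widehat u(\tau)\,d\tau.\tag{11}$$

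The inner integral in (10) minus that in (9) is thus

$$\int_0^\infty\widehat g(t)e^{-t}\big(1-e^{-(c-1)t}\big)\,dt+\frac1D\sum_{J\subset T}\det M_J\int_0^\infty\widehat g_J(\tau)e^{-c\tau}\,d\tau.$$

In the first term substitute $1-e^{-(c-1)t}=(c-1)\int_0^te^{-(c-1)\tau}d\tau$, and use (8). Since $g_\emptyset=0$, the difference becomes

$$\sum_{J\ne\emptyset}\det M_J\int_0^\infty w_J(\tau)\,\frac{e^{-(c-1)\tau}}D\,d\tau.\tag{12}$$

Let $a=(e_i^\intercal Me_k)_{i\in T}$. The Schur complement formula gives $c-1=e_k^\intercal Me_k-a^\intercal(I+M_T)^{-1}a$. Completing the square,

$$Ef_M(\xi+\sqrt{2\tau}\,\nu)=D^{-1/2}e^{-(c-1)\tau},\qquad Ef_M(\xi')=D^{-1/2}.$$

Substitution in (12) proves (4).

Finally, the curvatures are bounded and $h$ is bounded away from zero. So $g$ and $g_J$ have uniformly bounded $L^1$ norms, which gives the bound on $w_J$. ■

### Proof of Lemma 2

Let $\mathcal G$ be the class of functions $\psi(s)=\int e^{-as^2/2}\mu(da)$, with $\mu$ a finite nonnegative measure on $(0,\infty)$. This class is closed under products. It contains $e^{-\kappa s}$ for $\kappa>0$, because the Laplace density is a scale mixture of normal densities. It also contains

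$$(1+\kappa s)e^{-\kappa s}=\kappa^2\int_s^\infty te^{-\kappa t}\,dt,$$

because $\int_s^\infty te^{-at^2/2}dt=a^{-1}e^{-as^2/2}$. Consequently, whenever $F\subset T$ and $\sum_{i\in F}\kappa_i\le h$,

$$\psi_F(s):=e^{-hs}\prod_{i\in F}(1+\kappa_is)=e^{-(h-\sum_F\kappa_i)s}\prod_{i\in F}(1+\kappa_is)e^{-\kappa_is}$$

belongs to $\mathcal G$. Factors identically equal to one are dropped here, and at least one factor remains since $h>0$.

For $a>0$,

$$\int_0^\infty e^{-as^2/2}\,\frac{e^{-s^2/(2c)}}c\,ds=\sqrt{\frac\pi2}\;c^{-1/2}(1+ac)^{-1/2},$$

$$\int_0^\infty s\,e^{-as^2/2}\,\frac{e^{-s^2/(2c)}}c\,ds=(1+ac)^{-1}.$$

As functions of $c$, both right sides are Laplace transforms of nonnegative measures. Mix over $a$, and apply (11) and uniqueness of Laplace transforms. The continuous function $\widehat u$ is then nonnegative for both $u(s)=\psi_F(s)$ and $u(s)=s\psi_F(s)$.

For $J\subset T$, telescoping the product gives

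$$g_J(s)=\sum_{j\in J}\kappa_j\,s\,\psi_{F_j}(s),\qquad F_j=(T\setminus J)\cup\{i\in J:i<j\}.$$

Since $j\notin F_j$, condition (3) applies to every nonzero term. Thus $\widehat g_J\ge0$. Since $g=\psi_\emptyset+g_T$, also $\widehat g\ge0$. ■

### Proof of Theorem 1

We may assume that $A$ has nonempty interior, since otherwise $P(Z\in A)=0$. For vectors $u_1,\dots,u_N$ spanning $\mathbb R^k$ and $y\in(0,\infty)^N$, put

$$A(y)=\{x:\tfrac12\langle u_i,x\rangle^2\le y_i,\ i=1,\dots,N\}.$$

Choose such a polytope $A(y^0)\subset\operatorname{int}A$, with Gaussian probability as close to that of $A$ as desired. Choose $y^1>y^0$, coordinatewise, with $A(y^1)\subset A$.

We may also assume that $K$ is compact. Indeed, $(K_0\cap rB)+\varepsilon B$ agrees with $K$ on a neighborhood of $A(y^1)$ for large $r$. A local minimizer of distance over a convex set is global. So this replacement leaves the events $\{\Pi_KZ\in A(y)\}$, $y\le y^1$, unchanged.

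Let $\Delta(y)=P(\Pi_KZ\in A(y))-P(Z\in A(y))$. For $\lambda\in(0,\infty)^N$ and $M=\sum_i\lambda_iu_iu_i^\intercal$, Fubini's theorem gives

$$\int_{(0,\infty)^N} e^{-\langle\lambda,y\rangle}\Delta(y)\,dy=\frac{Ef_M(\Pi_KZ)-Ef_M(Z)}{\lambda_1\cdots\lambda_N}.\tag{13}$$

We invert the right side using Lemma 1. By the Cauchy–Binet formula,

$$\det M_J=\sum_{\substack{F\subset\{1,\dots,N\}\\|F|=|J|}}a_{FJ}\prod_{i\in F}\lambda_i,\qquad a_{FJ}=\big[\det(\langle u_i,e_j\rangle)_{i\in F,j\in J}\big]^2\ge0.$$

The three factors $f_M$ in (4) have product $e^{-\langle\lambda,v\rangle}$, where

$$v_i=\tfrac12\big[\langle u_i,p\rangle^2+\langle u_i,\xi+\sqrt{2\tau}\,\nu\rangle^2+\langle u_i,\xi'\rangle^2\big].$$

Let $\pi_{F,v}$ be the product measure whose $i$th factor is a point mass at $v_i$ for $i\in F$, and Lebesgue measure on $[v_i,\infty)$ otherwise. Its Laplace transform is $e^{-\langle\lambda,v\rangle}/\prod_{i\notin F}\lambda_i$. By (4) and (13), the two sides of

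$$\Delta(y)\,dy=\int_{\partial K}\phi(p)\sum_{J\ne\emptyset}\ \sum_{|F|=|J|}a_{FJ}\int_0^\infty w_J(\tau)\,E\,\pi_{F,v}(dy)\,d\tau\,dp\tag{14}$$

have the same Laplace transform. Both transforms converge absolutely for all $\lambda>0$, since $|\Delta|\le1$ and $|w_J|\le C_Ke^{-\tau}$. Uniqueness shows that (14) holds as an identity of locally finite signed measures.

The measure $\pi_{F,v}$ is carried by $\{y\ge v\}$, and $v_i\ge\frac12\langle u_i,p\rangle^2$. On the box $y^0<y<y^1$, only points $p\in A(y^1)\subset A$ therefore contribute to (14). Their weights are nonnegative almost everywhere by Lemma 2. Hence $\Delta(y)\ge0$ for almost every $y$ in this box. For any such $y$,

$$P(\Pi_KZ\in A)\ge P(\Pi_KZ\in A(y))\ge P(Z\in A(y))\ge P(Z\in A(y^0)).$$

Taking the supremum over the polytopes $A(y^0)$ proves (5). ■

### Three Reductions

The proofs of Theorems 2 and 4 use the following facts.

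(a) It suffices to prove (5) for the compact symmetric convex subsets of $\operatorname{int}A$, because their Gaussian probabilities approximate that of $A$.

(b) Suppose $A$ is compact, (5) holds for each $K_j$, and $\Pi_{K_j}\to\Pi_K$ pointwise. Then (5) holds for $K$, because $P(\Pi_KZ\in A)\ge\limsup_jP(\Pi_{K_j}Z\in A)$.

(c) After translating by $\theta$, standardizing and rotating, a restriction of rank $k$ has the form $K\times\mathbb R^{q-k}$. The projection error is $(\Pi_KZ,Z')$, with $Z'$ an independent standard normal vector. For symmetric convex $A\subset\mathbb R^q$, the function $x\mapsto P((x,Z')\in A)$ is even. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973). Integrating (5) over its superlevel sets shows that dominance in $\mathbb R^k$ implies dominance in $\mathbb R^q$.

### Proof of Theorem 2

By (c), it suffices to treat $K=K_0+\rho B\subset\mathbb R^k$ with $0\in K_0$. If $\rho>0$, then $\kappa_i\le1/\rho$, and $h\ge\rho$ because $\rho B\subset K$. Every sum in (3) is therefore at most $(k-2)/\rho\le\rho\le h$, and Theorem 1 applies.

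If $\rho=0$, then $k\le2$. Apply the case just proved with tolerances decreasing to zero, and use (a) and (b). ■

### Proof of Theorem 3

Take $\theta=0$. For small $\alpha>0$, put $\ell=\alpha^{-1/2}$ and

$$\Theta=\{(s,y)\in\mathbb R\times\mathbb R^{k-1}:|y|\le(s+\ell)\tan\alpha\}.$$

Write $Z=(Z_1,Y)$ and

$$U=|Y|\cos\alpha-(Z_1+\ell)\sin\alpha-\rho.$$

The outer normal to the lateral surface has first coordinate $-\sin\alpha$. On $\{Z_1\ge-\ell\}$, a point outside the cone projects along this normal. On that event, the first coordinate of $\widehat\theta_\rho$ is therefore $Z_1+U_+\sin\alpha$.

For small $\alpha$, both this expression and the actual first coordinate are bounded everywhere by $2|Z|$. The event $\{Z_1<-\ell\}$ thus contributes $o(\alpha^2)$ to their second moments. Gaussian integration by parts gives $E(Z_1U_+)=-\sin\alpha\,P(U>0)$. Hence

$$E\,\widehat\theta_{\rho,1}^{\,2}=1+\sin^2\alpha\,\big[EU_+^2-2P(U>0)\big]+o(\alpha^2).$$

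As $\alpha\downarrow0$, the bracket tends to $E(|Y|-\rho)_+^2-2P(|Y|>\rho)$.

The Gaussian Poincaré inequality gives $\operatorname{Var}|Y|\le1$, so $E|Y|\ge\sqrt{k-2}$. By strict Jensen's inequality,

$$E(|Y|-\rho)_+^2>(E|Y|-\rho)^2\ge2.$$

The limiting bracket is positive, so the mean squared error exceeds one for small $\alpha$. ■

### Proof of Theorem 4

(i) After reduction (c), we have $\kappa_i\le1/R$ and $h\ge(k-2)/R$. Thus (3) holds, and Theorem 1 applies.

(ii) and (iii). Standardize so that $\theta=0$ and $V=I_3$, and call the restricted set $K$. By (a), fix a compact symmetric convex $A'\subset\operatorname{int}A$. We may assume that $K\not\subset A'$. In case (ii), let $G$ be the given closed ball. In case (iii), let $G$ be a finite subset of $K\setminus A$ whose convex hull contains $0$. Put

$$K'=\overline{\operatorname{conv}}\big(G\cup(K\setminus A')\big)\subset K.$$

If $\Pi_Kz\notin A'$, then $\Pi_Kz\in K'$, and so $\Pi_{K'}z=\Pi_Kz$. Therefore

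$$P(\Pi_KZ\in A')\ge P(\Pi_{K'}Z\in A').\tag{15}$$

Choose $x_1,x_2,\dots$ dense in $K\setminus A'$, and set

$$P_j=\operatorname{conv}(G\cup\{x_1,\dots,x_j\}),\qquad K_j=P_j+\varepsilon_jB.$$

Take $\varepsilon_j\downarrow0$ smaller than the distance from $A'$ to each of $x_1,\dots,x_j$ and, in case (iii), to each point of $G$. Then $K_j$ satisfies Assumption 1. The sets $P_j$ increase to a dense subset of $K'$, so $\Pi_{K_j}\to\Pi_{K'}$ pointwise.

We check (3) at a point $p\in\partial K_j\cap A'$ where the normal is differentiable. Write $p=z+\varepsilon_j\nu$ with $z\in P_j$. There are two cases.

* If $z$ is not an extreme point of $P_j$, it lies inside a segment of $P_j$ orthogonal to $\nu$. The translate of this segment by $\varepsilon_j\nu$ lies in $\partial K_j$, and the normal is constant along it. One of the two curvatures is zero, so (3) holds.
* If $z$ is extreme, the choice of $\varepsilon_j$ forces case (ii), with $z\in G$. Then $z=a+R\nu$, and a ball of radius $R+\varepsilon_j$ inside $K_j$ touches $\partial K_j$ at $p$. Both curvatures are at most $1/R$, while $h\ge R-|a|\ge1/R$. Again (3) holds.

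Theorem 1 gives (5) for $K_j$ and $A'$. Reduction (b) and (15) complete the proof. ■

### Proof of Theorem 5

Put $Z_n=V_n^{-1/2}(\widehat\beta-\beta)$ and $K_0=V_n^{-1/2}(\Theta-\beta)$. We have $\widehat V_n=r_n^2V_n$ with $r_n\to1$ in probability. The standardized constrained error is

$$\widetilde Z_n=\Pi_{K_0+\rho r_nB}Z_n.$$

Standardization preserves the class of symmetric convex sets. By (7) and Skorokhod's representation, we may suppose that $(Z_n,r_n)\to(Z,1)$ almost surely.

Let $\widetilde Z=\Pi_{K_0+\rho B}Z$. In each case of the theorem, $\widetilde Z$ dominates $Z$, by Theorem 2 or Theorem 4(ii). Projections are nonexpansive, so (1) gives

$$|\widetilde Z_n-\widetilde Z|\le|Z_n-Z|+\rho|r_n-1|.$$

Fix $\epsilon\in(0,1)$. The right side is at most $\epsilon^2$ outside an event of probability $o(1)$. This event depends on neither $\Theta$ nor $A$.

If $A$ does not contain $\epsilon B$, then separation and symmetry place $A$ in a slab of half-width $\epsilon$. In that case $P(Z_n\in A)\le2\epsilon+o(1)$.

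If $A\supset\epsilon B$, then $(1-\epsilon)A+\epsilon^2B\subset A$ and $A+\epsilon^2B\subset(1+\epsilon)A$. Dominance and a change of variables give

$$P(\widetilde Z_n\in A)\ge P(Z\in(1-\epsilon)A)-o(1)\ge(1-\epsilon)^3P(Z\in A)-o(1),$$

$$P(Z_n\in A)\le P(Z\in(1+\epsilon)A)+o(1)\le(1+\epsilon)^3P(Z\in A)+o(1).$$

In both cases the difference is at least $-8\epsilon-o(1)$, uniformly in $\Theta$ and $A$. Letting $\epsilon\downarrow0$ proves the theorem. ■
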